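\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[2]{\|#1\|_{(#2)}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf GroupLiNGAM in polynomial time:\\ Residual independence as a directed cut}\\
\vspace{8mm}
\begin{quote}
{\small {\bf Abstract:} The GroupLiNGAM algorithm of Kawahara, Bollen, Shimizu and Washio orders unknown groups of variables by searching exponentially many subsets for one that is independent of the regression residuals of the others. We show that this search is unnecessary. For every distribution on $\R^p$ not concentrated on a hyperplane, we give an explicit weighted digraph on the $p$ variables whose zero cuts are exactly the sets with independent residuals. No faithfulness, non-Gaussianity or moment assumption is needed, and the dependence inside a group is arbitrary. Under a tail condition we bound every cut above and below by the Hilbert--Schmidt independence criterion, with constants that depend only on a condition number $\kappa$. For sub-Gaussian data with independence gap $\delta$, all block orderings are then recovered in polynomial time from $O(p+\kappa^2/\delta)$ samples, whatever the sizes of the groups. The order $1/\delta$ is optimal.}
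\end{quote}
\vspace{5mm}
\end{center}

\section{Introduction}
\label{se:intro}

In a linear acyclic model with independent non-Gaussian errors, a causal order can be identified from observational data \cite{SHHK06}. Hidden confounders and feedback violate these assumptions, but an order among \emph{groups} of variables may survive. Kawahara, Bollen, Shimizu and Washio \cite{KBSW10} introduced the GroupLiNGAM model for this situation. Their main result characterizes an exogenous set $S$, under correlation-faithfulness, by the independence of $x_S$ from the residuals of the other variables regressed on it. Applying this test recursively orders the groups. Their algorithm tests every subset, however, and they leave open the problem of finding a discrete structure that permits a faster search.

Later work has avoided the search in more restricted models. Entner and Hoyer \cite{EH12} take the groups as known. Wang and Bhattacharyya \cite{WB22} find unknown chain components by submodular minimization, under conditions on determinants of residual covariance matrices. For feedback models with \emph{mutually independent} errors, Drton et al.\ \cite{DGNRW25} treat disjoint cycles, and Madaleno, Pereira and Markham \cite{MPM26} obtain the strongly connected components in polynomial time from an independent component analysis (ICA). Also for independent errors, Oh, Han and Park \cite{OHP26} prove the residual characterization without faithfulness. They attain structurally optimal sample sizes by examining $p^{O(s+d)}$ candidates, where $s$ bounds the size of a group and $d$ the number of its parents. These three papers exclude confounding inside groups. Methods that allow confounding either search over subsets \cite{TSHW14}, restrict the graph \cite{WD23}, or rely on overcomplete ICA \cite{SGKZ20}. To our knowledge, no polynomial-time algorithm was known for the general GroupLiNGAM model.

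In this paper we show that the missing discrete structure is a directed cut. We construct weights $w_{ij}\geq0$ such that $S$ passes the residual test if and only if
\[
W(S):=\sum_{i\in S,\ j\notin S}w_{ij}=0
\]
(Theorem~\ref{th:cut}). Thus one $p\times p$ matrix answers all $2^p$ tests, for an arbitrary distribution. We then prove that $W(S)$ is bounded above and below by a standard measure of residual dependence, with no loss in the exponent and no factor depending on the dimension other than a condition number (Theorem~\ref{th:compare}). This gives a polynomial-time algorithm whose only separation assumption is the one an exhaustive search with that measure would use: a set that fails the test fails it by a margin (Theorem~\ref{th:sample}). The algorithm performs no source separation, and it needs no bound on group sizes or degrees.

Several ingredients come from the ICA literature. Detecting independence through the Hessian of a log-density or a log-characteristic function goes back to \cite{Lin97,Yer00}; see \cite{GT12} for independent subspaces. Gaussian damping of heavy tails is used in \cite{AGNR15}, and the independence property of symmetrized scatter matrices in \cite{OSE06}. What is new here is the cut representation, the comparison inequality, and the resulting algorithm.

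Sect.~\ref{se:model} describes the model. Sect.~\ref{se:est} proves the cut representation and states the algorithm. Sect.~\ref{se:large} gives the quantitative guarantees, and Sect.~\ref{se:limits} gives two examples that show their limits. Sect.~\ref{se:conclusion} concludes.

\section{GroupLiNGAM model and admissible sets}
\label{se:model}

Let $V=\{1,\dots,p\}$ and $\bar S=V\setminus S$. Throughout, $x$ is a random vector in $\R^p$ that is not concentrated on an affine hyperplane. Its covariance matrix, when it exists, is $\Sigma$. We call an ordered partition $K(1),\dots,K(m)$ of $V$ a \emph{block ordering} of $x$ if
\begin{equation}
\label{eq:model}
x=Bx+e,
\end{equation}
where $B=(b_{ij})$ has zero diagonal and is block lower-triangular for this partition, $I-B$ is invertible, and $e_{K(1)},\dots,e_{K(m)}$ are mutually independent. This is the model of \cite{KBSW10} without its assumptions on the marginal laws of the errors.

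\begin{definition}[admissible set]
A set $S\subseteq V$ is admissible if $x_{\bar S}-\Lambda x_S$ is independent of $x_S$ for some matrix $\Lambda$. The sets $\emptyset$ and $V$ are admissible.
\end{definition}

If $\Sigma$ exists, then $\Lambda$ must be the least-squares coefficient $\Sigma_{\bar SS}\Sigma_{SS}^{-1}$. Admissibility is then precisely the test of \cite[Lemma~3]{KBSW10}.

An ordered partition is a block ordering if and only if every initial union $S_l=K(1)\cup\dots\cup K(l)$ is admissible. Necessity follows by solving \eqref{eq:model} blockwise. For sufficiency, admissibility of $S_{l-1}$ gives a vector $e_{K(l)}=x_{K(l)}-\Lambda_lx_{S_{l-1}}$ that is independent of $x_{S_{l-1}}$, and hence of $(e_{K(1)},\dots,e_{K(l-1)})$.

Our target is therefore the family of all admissible sets. Reading it as a statement about a particular generating matrix $B$ requires a condition on the errors inside a block. For example, let $x_1=s_1$ and $x_2=s_1+s_2$ with $s_1,s_2$ independent and uniform. Then $\{1\}$ is admissible. Yet $x$ also satisfies a one-block model with $b_{12}=1/4$, $e_1=x_1-x_2/4$ and $e_2=x_2$. Proposition~\ref{pr:causal} gives a condition that excludes such representations.

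\section{Model estimation}
\label{se:est}

\subsection{Identifying admissible sets by a directed cut}

We first need a substitute for the covariance matrix. Call a positive definite matrix $\Gamma$ \emph{adapted} to $x$ if $x_{\bar S}-\Gamma_{\bar SS}\Gamma_{SS}^{-1}x_S$ is independent of $x_S$ for every admissible $S$. If $\Sigma$ exists, every positive multiple of it is adapted.

\begin{lemma}
\label{le:scatter}
An adapted matrix always exists.
\end{lemma}
\begin{proof}
Let $y=x-x'$, where $x'$ is an independent copy of $x$, and put $g(a)=\E\min\{1,(a\cdot y)^2\}$. This function is continuous, nondecreasing along rays, and positive for $a\ne0$. So $\Omega=\{a:g(a)\le\frac12\min_{|b|=1}g(b)\}$ is a compact neighborhood of $0$. Define $\Gamma^{-1}=\int_\Omega aa^T\,da$.

Let $S$ be admissible with coefficient $\Lambda$. Write $Zy=(y_S,\,y_{\bar S}-\Lambda y_S)$, $D=\operatorname{diag}(I_S,-I_{\bar S})$ and $R=Z^{-1}DZ$. The two parts of $Zy$ are independent and symmetric, so $Ry$ has the law of $y$. Hence $R^T\Omega=\Omega$. Since $|\det R|=1$, we get $R^T\Gamma^{-1}R=\Gamma^{-1}$, that is, $R\Gamma R^T=\Gamma$. Thus $Z\Gamma Z^T$ commutes with $D$, and its off-diagonal block $\Gamma_{\bar SS}-\Lambda\Gamma_{SS}$ vanishes.
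\end{proof}

Fix an adapted $\Gamma$, with condition number $\kappa=\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma)$, and a point $\mu\in\R^p$. Put $z=\Gamma^{-1/2}(x-\mu)$. For $t\in\CC^p$, with $t\cdot z=\sum_it_iz_i$, let
\[
F(t)=\E\exp(t\cdot z-\tau|z|^2),\qquad H=F\,\nabla^2F-\nabla F\,\nabla F^T .
\]
We take either $\tau=1$, which is allowed for every $x$, or $\tau=0$, which is allowed if $\E e^{2|z|^2}<\infty$. In both cases $F$ is entire, and on $\R^p$ we have $F>0$ and $H=F^2\nabla^2\log F$.

Let $\E_t$ denote expectation over a standard complex Gaussian vector $t$, normalized by $\E_t|t_i|^2=1$. Define
\begin{equation}
\label{eq:w}
w_{ij}=\E_t\bigl|(\Gamma^{1/2}H(t)\Gamma^{-1/2})_{ij}\bigr|^2,\qquad W(S)=\sum_{i\in S,\ j\notin S}w_{ij}.
\end{equation}
These weights have a closed form. For independent copies $z^1,z^2$ of $z$,
\[
H(t)=\tfrac12\E\bigl[(z^1-z^2)(z^1-z^2)^Te^{t\cdot(z^1+z^2)-\tau|z^1|^2-\tau|z^2|^2}\bigr],
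\]
and $\E_t[e^{t\cdot a}\,\overline{e^{t\cdot b}}]=e^{a\cdot b}$ for real $a,b$. The $L^2$ norm in $t$ of the bracket is integrable: for $\tau=1$ it is the bounded variable $|z^1-z^2|^2e^{-|z^1-z^2|^2/2}$, and for $\tau=0$ we use $\E e^{2|z|^2}<\infty$. So the weights are finite, and Fubini's theorem gives, with four independent copies,
\begin{equation}
\label{eq:kernel}
w_{ij}=\tfrac14\E\bigl[d_{ij}(x^1-x^2)\,d_{ij}(x^3-x^4)\,k_{13}k_{14}k_{23}k_{24}\bigr].
\end{equation}
Here $d_{ij}(y)=y_i(\Gamma^{-1}y)_j$, and $k_{ab}$ is $e^{-|z^a-z^b|^2/2}$ if $\tau=1$ and $e^{z^a\cdot z^b}$ if $\tau=0$.

For a set $S$, let $P=P_S$ be the orthogonal projection onto the span of the columns of $\Gamma^{1/2}$ indexed by $S$, and let $Q=I-P$. With $\|\cdot\|_{\mathrm F}$ the Frobenius norm, put
\[
J(S)=\E_t\|PH(t)Q\|_{\mathrm F}^2 .
\]

\begin{lemma}
\label{le:frame}
The set $S$ is admissible if and only if $Pz$ and $Qz$ are independent. Moreover, $\kappa^{-1}J(S)\le W(S)\le\kappa J(S)$.
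\end{lemma}
\begin{proof}
Let $U$ consist of the columns of $\Gamma^{1/2}$ indexed by $S$, and $\tilde U$ of the columns of $\Gamma^{-1/2}$ indexed by $\bar S$. Then $U^T\tilde U=0$, so the ranges of $U$ and $\tilde U$ are those of $P$ and $Q$. Up to additive constants, $U^Tz=x_S$ and, by block inversion,
\[
\tilde U^Tz=(\Gamma^{-1}x)_{\bar S}=(\Gamma^{-1})_{\bar S\bar S}\,(x_{\bar S}-\Gamma_{\bar SS}\Gamma_{SS}^{-1}x_S).
\]
This proves the first claim. For the second, note that $W(S)=\E_t\|U^TH\tilde U\|_{\mathrm F}^2$. The eigenvalues of $U^TU=\Gamma_{SS}$ lie in $[\lambda_{\min},\lambda_{\max}]$, and those of $\tilde U^T\tilde U=(\Gamma^{-1})_{\bar S\bar S}$ lie in $[1/\lambda_{\max},1/\lambda_{\min}]$.
\end{proof}

The point of Lemma~\ref{le:frame} is that, although the residuals change with $S$, they always span the same space as a subset of the fixed variables $(\Gamma^{-1}x)_j$.

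\begin{theorem}
\label{th:cut}
A set $S\subseteq V$ is admissible if and only if $W(S)=0$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:frame} and continuity, it suffices to show that $Pz$ and $Qz$ are independent if and only if $PHQ\equiv0$. Suppose they are independent. Since $|z|^2=|Pz|^2+|Qz|^2$, the function $F$ is a product $F_1(Pt)F_2(Qt)$, and differentiation gives $PHQ\equiv0$.

Conversely, suppose $PHQ\equiv0$. Then $P(\nabla^2\log F)Q=0$ on $\R^p$, so $F(t)F(0)=F(Pt)F(Qt)$ there. Now $F/F(0)$ is the everywhere finite moment generating function of the law $\nu$ obtained by reweighting the law of $z$ by $e^{-\tau|z|^2}/F(0)$. So $Pz$ and $Qz$ are independent under $\nu$. The original law has the product density $F(0)e^{\tau|Pz|^2}e^{\tau|Qz|^2}$ with respect to $\nu$, so it is a product law as well.
\end{proof}

Let $\mathcal G$ be the digraph with an edge $j\to i$ whenever $i\neq j$ and $w_{ij}>0$. Write $j\preceq i$ if $j=i$ or $\mathcal G$ has a directed path from $j$ to $i$.

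\begin{corollary}
\label{co:order}
A set $S$ is admissible if and only if $i\in S$ and $j\preceq i$ imply $j\in S$. In particular, admissible sets are closed under union and intersection, and $\preceq$ does not depend on $\Gamma$, $\mu$ or $\tau$. The strongly connected components of $\mathcal G$ form the unique finest partition that carries a block ordering, and its block orderings are exactly its topological orders.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:cut}, $S$ is admissible if and only if no edge enters it. So $j\preceq i$ holds exactly when every admissible set containing $i$ contains $j$. By Sect.~\ref{se:model}, an ordered partition is a block ordering if and only if no edge goes from a later block to an earlier one. Such a partition cannot split a strongly connected component.
\end{proof}

Next we relate $\preceq$ to the generating model. A random vector is \emph{irreducible} if no invertible linear map splits it into two independent nonempty subvectors. Every scalar is irreducible. The following statement extends the residual characterization of \cite{OHP26} to dependent errors. The middle part of its proof is a form of the uniqueness theorem for independent subspaces \cite{GT12}, which we include for completeness.

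\begin{proposition}
\label{pr:causal}
Let $x=Bx+e$ have finite variances, where $B$ has zero diagonal and $I-B$ is invertible; cycles are allowed. Suppose that $V$ is partitioned into sets $T(l)$ such that the vectors $e_{T(l)}$ are mutually independent and irreducible, and at most one is Gaussian. Then $S$ is admissible if and only if it is a union of sets $T(l)$ and $B_{S\bar S}=0$.
\end{proposition}
\begin{proof}
Sufficiency follows by solving the equations blockwise. For necessity, let $S$ be admissible, and take $\Gamma=\Sigma$ and $\mu=\E x$. Identify $a\in\R^p$ with the linear form $a\cdot z$. The centered linear forms in the vectors $e_{T(l)}$ make up orthogonal subspaces, whose projections $\Pi_l$ sum to $I$.

Write $F_\tau$ for $F$ with an arbitrary $\tau>0$, and let $\Psi_\tau=\nabla^2\log F_\tau$ on $\R^p$. As in the proof of Theorem~\ref{th:cut}, independence implies that $P$ commutes with every $\Psi_\tau(t)$, and that $\Psi_\tau(t)=\sum_l\Pi_l\Psi_\tau(\Pi_lt)\Pi_l$. Fix $l$ with $e_{T(l)}$ non-Gaussian. Then $P$ commutes with all the symmetric matrices
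\[
\Psi_\tau(\Pi_lt)-\Psi_\tau(0)=\Pi_l\bigl(\Psi_\tau(t)-\Psi_\tau(0)\bigr)\Pi_l\qquad(\tau>0,\ t\in\R^p).
\]
We claim that their ranges span the range of $\Pi_l$. Otherwise some unit vector $a$ in that range satisfies $\Psi_\tau(t)a=\Psi_\tau(0)a$ for all $\tau$ and $t$. Integrating gives
\[
a\cdot\nabla F_\tau(t)=\bigl(a\cdot\nabla\log F_\tau(0)+t\cdot\Psi_\tau(0)a\bigr)F_\tau(t)
\]
on $\R^p$, and hence on $\CC^p$. Take $t$ purely imaginary and let $\tau\to0$. By dominated convergence, the characteristic function $\varphi$ of $z$ satisfies $a\cdot\nabla\varphi(s)=-(a\cdot s)\varphi(s)$. So $a\cdot z$ is Gaussian and independent of $z-(a\cdot z)a$. Then $e_{T(l)}$ is Gaussian or reducible, a contradiction.

It follows that $P$ commutes with $\Pi_l$ for every non-Gaussian $e_{T(l)}$, and thus for all $l$, since $\sum_l\Pi_l=I$. The vectors $\Pi_lPz$ and $\Pi_lQz$ are independent, so irreducibility forces $\Pi_lP\in\{0,\Pi_l\}$. Therefore, after centering, $x_S$ and $e_T$ span the same space for some union $T$ of sets $T(l)$, and $|T|=|S|$. For $i\in T$, the form $e_i=x_i-\sum_jb_{ij}x_j$ lies in the span of $x_S$. Hence $i\in S$, and $b_{ij}=0$ for $j\notin S$. Thus $T=S$ and $B_{S\bar S}=0$.
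\end{proof}

Under these hypotheses, the regression of a block $K$ on the union $S$ of the earlier blocks has coefficient matrix $(I-B_{KK})^{-1}B_{KS}$. As in \cite{OHP26}, its nonzero columns identify the parents of the block.

\subsection{Minimum-cut algorithm}

Alg.~\ref{alg:cut} evaluates the weights on the empirical distribution. It thresholds cuts rather than single weights, because a large cut may consist of many small edges.

\begin{algorithm}[t]
\caption{GroupLiNGAM by minimum cuts}
\label{alg:cut}
\begin{algorithmic}[1]
\STATE Input: observations $x^1,\dots,x^n$, a scale $\sigma>0$ and a threshold $\theta>0$.
\STATE Compute the sample mean $\bar x$ and the sample covariance matrix $\hat\Sigma$ (with divisor $n$).
\STATE Compute the weights $\hat w_{ij}$ of \eqref{eq:w} for the empirical distribution, with $\tau=0$, $\mu=\bar x$ and $\hat\Gamma=\sigma^{-2}\hat\Sigma$. Let $\hat W$ be their cut function.
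\FOR{each ordered pair $i\ne j$}
\STATE Compute $\min\{\hat W(S):i\in S,\ j\notin S\}$ by a maximum flow. Declare $j\preceq i$ if it exceeds $\theta$.
\ENDFOR
\STATE Return this relation, together with its strongly connected components in a topological order.
\end{algorithmic}
\end{algorithm}

To carry out Line~3, let $\mathbf K$ be the $n\times n$ matrix with entries $\exp((x^a-\bar x)^T\hat\Gamma^{-1}(x^b-\bar x))$. Let $X_i$ and $Y_j$ be the diagonal matrices of the sample values of $(x-\bar x)_i$ and $(\hat\Gamma^{-1}(x-\bar x))_j$. Put $\tilde X_i=\mathbf KX_i\mathbf K$ and $\tilde Y_j=\mathbf KY_j\mathbf K$. Expanding \eqref{eq:kernel} gives
\[
n^4\hat w_{ij}=\tr(X_iY_j\mathbf KX_iY_j\mathbf K^3)-2\tr(X_iY_j\tilde X_i\tilde Y_j)+\tr(X_i\tilde X_iY_j\tilde Y_j).
\]
Once $\mathbf K^3$ and all $\tilde X_i,\tilde Y_j$ are computed, each weight costs $O(n^2)$. Each maximum flow costs $O(p^3)$. For $n>p$, the algorithm therefore uses $O(n^3p+p^5)$ arithmetic operations and evaluations of $\exp$.

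\section{Guarantees for large graphs}
\label{se:large}

Theorem~\ref{th:cut} alone does not show that Alg.~\ref{alg:cut} is efficient, because a clearly dependent residual might produce an exponentially small cut. We now rule this out. In this section $\tau=0$, $\mu=\E x$ and $\Gamma=\sigma^{-2}\Sigma$, so $\kappa$ is the condition number of $\Sigma$.

\subsection{Comparing cuts with an independence measure}

For an entire function $f$ on $\CC^p$, let $\nm{f}{r}^2=\E_t|f(rt)|^2$, using the Frobenius norm if $f$ is matrix-valued. Define
\begin{equation}
\label{eq:hsic}
\begin{split}
\HSIC_r(S)&=\nm{F-F(P\,\cdot)F(Q\,\cdot)}{r}^2\\
&=\sum_{k,l\ge1}\frac{r^{2(k+l)}}{k!\,l!}\bigl\|\Cov\bigl((Pz)^{\otimes k},(Qz)^{\otimes l}\bigr)\bigr\|_{\mathrm F}^2 .
\end{split}
\end{equation}
This is the Hilbert--Schmidt independence criterion \cite{GBSS05} between the whitened $x_S$ and the whitened residual, for the exponential kernel $\exp(r^2\sigma^2\,a\cdot b)$.

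We use the following standard facts about the norm $\nm{\cdot}{1}$ \cite{Bar61}. Homogeneous polynomials of different degrees are orthogonal, as are those of different bidegrees in $(Pt,Qt)$. A homogeneous polynomial of degree $d$ has norm $\sqrt{d!}$ times the Frobenius norm of its symmetric coefficient tensor. Multiplication by $t_i$ is adjoint to $\partial_i$. We also use Gaussian hypercontractivity \cite[Ch.~5]{Jan97}: a polynomial $q$ of degree $d$ satisfies $(\E_t|q|^4)^{1/4}\le3^{d/2}\nm{q}{1}$.

Let
\[
\mathcal H(f,g)=\tfrac12\bigl(f\nabla^2g+g\nabla^2f-\nabla f\nabla g^T-\nabla g\nabla f^T\bigr).
\]
This map is bilinear and symmetric, and $H=\mathcal H(F,F)$.

\begin{lemma}
\label{le:fock}
\textup{(a)} For entire $f$ and $g$,
\[
\nm{fg}{1}^2+2\nm{\mathcal H(f,g)}{1}^2\le\nm{f}{\sqrt2}^2\nm{g}{\sqrt2}^2 .
\]
\textup{(b)} If the entries of a matrix $G$ are homogeneous polynomials of degree $d$, then $\nm{t^TG(t)t}{1}\le(d+2)\nm{G}{1}$.
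\end{lemma}
\begin{proof}
(a) Let $t,s$ be independent standard complex Gaussian vectors. Then $t+s$ and $t-s$ are independent copies of $\sqrt2\,t$, so the right side equals $\E|f(t+s)g(t-s)|^2$. For fixed $t$, the parts of $f(t+s)g(t-s)$ of degrees $0$ and $2$ in $s$ are $f(t)g(t)$ and $s^T\mathcal H(f,g)(t)s$. The claim follows from orthogonality.

(b) Let $q=\sum_it_ih_i$ with each $h_i$ homogeneous of degree $d$. Adjointness gives $\nm{q}{1}^2=\sum_i\langle h_i,\partial_iq\rangle$ and, with Euler's identity, $\sum_i\nm{\partial_iq}{1}^2=(d+1)\nm{q}{1}^2$. By Cauchy--Schwarz, $\nm{q}{1}^2\le(d+1)\sum_i\nm{h_i}{1}^2$. Apply this twice.
\end{proof}

To bound the dependence by the cut, one would like to integrate $\nabla^2\log F=H/F^2$. The obstacle is that $F$ has complex zeros. The next two lemmas go around them. The first uses a classical minimum-modulus argument; see \cite{Lev96}.

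\begin{lemma}
\label{le:wronski}
Let $a$ be entire on $\CC$, with $a(0)\ne0$ and $|a(s)|\le m|a(0)|$ for $|s|\le8$. There is a compact set $\gamma\subseteq\{|s|\le2\}$ on which $|a|\ge m^{-7}|a(0)|$, and such that every entire $b$ satisfies
\[
|a(0)b(1)-b(0)a(1)|\le9m^{15}\max_\gamma|ab'-a'b| .
\]
\end{lemma}
\begin{proof}
Replacing $(a,b)$ by $(a/a(0),a(0)b)$, assume $a(0)=1$. Let $\zeta_1,\dots,\zeta_N$ be the zeros of $a$ in $|s|\le4$, with multiplicity. Jensen's formula gives $2^N\le m$. Write $a=qh$ with $q(s)=\prod_k(1-s/\zeta_k)$. Since $|q|\ge1$ on $|s|=8$, we have $|h|\le m$ on $|s|\le8$. The function $\log m-\log|h|$ is harmonic and nonnegative on $|s|<4$, and equals $\log m$ at $0$. Harnack's inequality gives $|h|\ge m^{-2}$ on $|s|\le2$.

On the ray of argument $\omega$ we have $|1-s/\zeta_k|\ge|\sin(\omega-\arg\zeta_k)|$. The mean of $\log|\sin|$ is $-\log2$, so $|q|\ge2^{-N}\ge m^{-1}$ on some ray. On the circle $|s|=\rho$ we have $|1-s/\zeta_k|\ge\bigl|\rho-|\zeta_k|\bigr|/4$. Also $\int_1^2\log|\rho-c|\,d\rho\ge-\log(2e)$ for every real $c$. So $|q|\ge(8e)^{-N}\ge m^{-5}$ on some circle with $\rho\in[1,2]$.

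Let $\gamma$ consist of this circle and the part of this ray inside it. Then $|a|\ge m^{-7}$ on $\gamma$. Each point of the circle is joined to $0$ within $\gamma$ by a path of length at most $2+2\pi<9$. Integrating $(b/a)'=(ab'-a'b)/a^2$ along it and multiplying by $a$ gives $|b-b(0)a|\le9m^{15}\max_\gamma|ab'-a'b|$ on the circle. By the maximum principle, the same bound holds at $s=1$.
\end{proof}

\begin{lemma}
\label{le:two}
Let $f(u,v)$ be entire on $\CC^2$ with $f(0,0)=1$, and put
\[
M=\max_{|u|,|v|\le8}|f|,\qquad \eta=\max_{|u|,|v|\le2}|ff_{uv}-f_uf_v| .
\]
Then $|f(1,1)-f(1,0)f(0,1)|\le81M^{135}\eta$.
\end{lemma}
\begin{proof}
Let $\gamma$ be the set given by Lemma~\ref{le:wronski} for $a=f(0,\cdot)$ and $m=M$. For $v\in\gamma$ we have $|f(0,v)|\ge M^{-7}$. So the same lemma applies to the pair $f(\cdot,v)$, $f_v(\cdot,v)$ with $m=M^8$, and yields
\[
|f(0,v)f_v(1,v)-f_v(0,v)f(1,v)|\le9M^{120}\eta\qquad(v\in\gamma).
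\]
The left side is $|ab'-a'b|$ for $a=f(0,\cdot)$ and $b=f(1,\cdot)$. The defining property of $\gamma$ now gives the claim.
\end{proof}

\begin{theorem}
\label{th:compare}
Suppose that $\E\exp(400^2|z|^2)\le2$. Then, for every $p$ and every $S\subseteq V$,
\begin{equation}
\label{eq:compare}
\frac{\HSIC_{1/8}(S)}{2\cdot10^4}\le J(S)\le18\,\HSIC_{\sqrt2}(S).
\end{equation}
Consequently,
\[
\frac{\HSIC_{1/8}(S)}{2\cdot10^4\,\kappa}\le W(S)\le18\,\kappa\,\HSIC_{\sqrt2}(S).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{le:frame} it suffices to prove \eqref{eq:compare}. Let $F_*(t)=F(Pt)F(Qt)$. Since $P\mathcal H(F_*,F_*)Q=0$, we have $PHQ=P\mathcal H(F-F_*,F+F_*)Q$. Minkowski's inequality gives $\nm{F}{\sqrt2}\le\E e^{|z|^2}\le2$, and likewise $\nm{F_*}{\sqrt2}\le4$. The upper bound follows from Lemma~\ref{le:fock}(a).

For the lower bound, fix $t$ and apply Lemma~\ref{le:two} to $f(u,v)=F((uPt+vQt)/8)$. Denote the two maxima by $M(t)$ and $\eta(t)$. Since $f(1,1)-f(1,0)f(0,1)=(F-F_*)(t/8)$, Cauchy--Schwarz gives
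\begin{equation}
\label{eq:cs}
\HSIC_{1/8}(S)\le81^2\,(\E_tM^{540})^{1/2}(\E_t\eta^4)^{1/2}.
\end{equation}

We have $M(t)\le\E_z\exp(|t\cdot Pz|+|t\cdot Qz|)$. For fixed $z$, the pair $(t\cdot Pz,t\cdot Qz)$ has the law of $(|Pz|g_1,|Qz|g_2)$, where $g_1,g_2$ are independent standard complex Gaussians. Use Jensen's inequality, the bound $c|g_i|\le c^2/2+|g_i|^2/2$, and $\E e^{|g_i|^2/2}=2$. This gives
\[
\E_tM^{540}\le4\,\E\exp(540^2|z|^2/2)\le8 .
\]

Next expand $PHQ=\sum_{k,l\ge0}G_{kl}$, where $G_{kl}$ has bidegree $(k,l)$ in $(Pt,Qt)$. By orthogonality, $\nm{G_{kl}}{1}^2\le J(S)$. The chain rule gives
\[
ff_{uv}-f_uf_v=\frac1{64}\sum_{k,l}\Bigl(\frac u8\Bigr)^k\Bigl(\frac v8\Bigr)^l\,t^TG_{kl}(t)t ,
\]
so $\eta(t)\le\frac1{64}\sum_{k,l}4^{-k-l}|t^TG_{kl}(t)t|$. There are $d+1$ terms with $k+l=d$. By hypercontractivity and Lemma~\ref{le:fock}(b),
\[
(\E_t\eta^4)^{1/4}\le\frac{\sqrt{J(S)}}{64}\sum_{d\ge0}(d+1)(d+2)\frac{3^{(d+2)/2}}{4^d}
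=\frac{6\sqrt{J(S)}}{64(1-\sqrt3/4)^3}\le\sqrt{J(S)} .
\]
Substituting in \eqref{eq:cs} gives $\HSIC_{1/8}(S)\le81^2\sqrt8\,J(S)\le2\cdot10^4J(S)$.
\end{proof}

Theorem~\ref{th:compare} also applies to an empirical distribution, once $\sigma$ is small enough for its hypothesis. A minimum cut $S_*$ among the nonempty proper subsets then satisfies
\[
\HSIC_{1/8}(S_*)\le3.6\cdot10^5\,\kappa^2\min_{\emptyset\ne S\ne V}\HSIC_{\sqrt2}(S).
\]
Up to a fixed change of bandwidth, this is a deterministic approximation guarantee for the exhaustive minimization step of \cite{KBSW10}, with HSIC as the independence measure.

\subsection{Recovery from finite samples}

Let $\xi=\Sigma^{-1/2}(x-\E x)$, so that $z=\sigma\xi$. We say that $x$ is \emph{$L$-sub-Gaussian}, where $L\ge1$, if $\E e^{a\cdot\xi}\le e^{L^2|a|^2/2}$ for all $a\in\R^p$. Averaging this bound over a Gaussian vector $a$ gives
\begin{equation}
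\label{eq:norm}
\E e^{\lambda|\xi|^2}\le(1-2\lambda L^2)^{-p/2}\qquad(0\le2\lambda L^2<1).
\end{equation}
Below, $\lesssim$ hides absolute constants and $\|\cdot\|$ is the operator norm. We use the standard bound \cite[Theorem~4.7.1]{Ver18} that $n\ge p$ independent copies of $\xi$ satisfy
\begin{equation}
\label{eq:cov}
\E\Bigl\|\frac1n\sum_a\xi^a(\xi^a)^T-I\Bigr\|\lesssim L^2\sqrt{p/n}.
\end{equation}

\begin{theorem}
\label{th:sample}
There is an absolute constant $C_0$ with the following property. Let $x$ be $L$-sub-Gaussian, let $\sigma=1/(800L\sqrt p)$, and suppose that $\HSIC_{1/8}(S)\ge\delta>0$ for every non-admissible $S$. If
\[
n\ge C_0L^4p\qquad\text{and}\qquad\frac{C_0L^4\kappa}{n}\le\theta\le\frac{\delta}{C_0\kappa},
\]
then Alg.~\ref{alg:cut}, run on $n$ independent observations, returns the relation $\preceq$ with probability at least $0.9$. Consequently, for $0<\alpha\le1/2$, this relation, and with it every admissible set and block ordering, is determined with probability $1-\alpha$ from
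\[
O\bigl(L^4(p+\kappa^2/\delta)\log(1/\alpha)\bigr)
\]
observations, in time polynomial in $p$, $L$, $\kappa$, $1/\delta$ and $\log(1/\alpha)$.
\end{theorem}
\begin{proof}
By \eqref{eq:norm}, $\E\exp(400^2|z|^2)\le(1-\frac1{2p})^{-p/2}\le2$, so Theorem~\ref{th:compare} applies. For an independent copy $z'$ of $z$, we also get
\begin{equation}
\label{eq:small}
\nm{F-1}{4}^2=\E e^{16z\cdot z'}-1\le(1-256\sigma^4L^4)^{-p/2}-1\lesssim1/p .
\end{equation}
Since $H=\mathcal H(F-1,F+1)$, Lemma~\ref{le:fock}(a) gives $\nm{H}{1}\lesssim p^{-1/2}$. Put $\varepsilon=L^2/\sqrt n\le1$. We will show that $\sqrt{J(S)}$ is estimated within $O(\varepsilon)$ for all $S$ at once.

\emph{Sampling errors.} Let $z^a=\sigma\xi^a$ be the observations standardized with the true mean and covariance, and let $\bar z$ be their mean. Let $F_n(t)=\frac1n\sum_ae^{t\cdot z^a}$, and let $\hat C$ be the sample covariance matrix of the $\xi^a$. We have
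\[
\E\nm{F_n-F}{4}^2\le\frac{\E e^{16|z|^2}}n\le\frac2n,\qquad \E|\bar z|^2=\frac{\sigma^2p}n .
\]
By these bounds, \eqref{eq:cov} and Markov's inequality, with probability at least $0.9$,
\[
\nm{F_n-F}{4}\lesssim\varepsilon,\qquad|\bar z|\lesssim\varepsilon,\qquad\|\hat C-I\|\lesssim\varepsilon\sqrt p .
\]
We work on this event. Let $A=\hat C^{-1/2}$ and $\Delta=\max\{\|A-I\|,\|A^{-1}-I\|\}$. For large $C_0$ we have $\Delta\lesssim\varepsilon\sqrt p$ and $\Delta\le1/4$. In particular, $\hat\Sigma=\Sigma^{1/2}\hat C\Sigma^{1/2}$ has condition number at most $3\kappa$.

The standardized observations used by the algorithm are the images of $A(z^a-\bar z)$ under the orthogonal matrix $\hat\Sigma^{-1/2}\Sigma^{1/2}\hat C^{1/2}$. The empirical quantity $\hat J(S)$ is invariant under this rotation. So we may compute it from
\[
\hat F(t)=e^{-t\cdot A\bar z}F_n(At),\qquad \hat H=\mathcal H(\hat F,\hat F),
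\]
the orthogonal projection $\hat P$ onto $A^{-1}(\operatorname{range}P)$, and $\hat Q=I-\hat P$.

\emph{The error in $H$.} For every $d\geq1$ we have $\|A^{\otimes d}\|\le2^d$ and $\|A^{\otimes d}-I\|\le d\Delta(5/4)^{d-1}\le2^d\Delta$. Applying these bounds to the coefficient tensors, and using \eqref{eq:small}, gives
\[
\nm{F_n(A\,\cdot)-F}{2}\le\nm{F_n-F}{4}+\Delta\nm{F-1}{4}\lesssim\varepsilon .
\]
Also $\nm{e^{-t\cdot A\bar z}-1}{2}^2=e^{4|A\bar z|^2}-1\lesssim\varepsilon^2$. After rescaling, Lemma~\ref{le:fock}(a) gives $\nm{fg}{\sqrt2}\le\nm{f}{2}\nm{g}{2}$. Hence $\nm{\hat F-F}{\sqrt2}\lesssim\varepsilon$, and by the same lemma,
\[
\nm{\hat H-H}{1}=\nm{\mathcal H(\hat F-F,\hat F+F)}{1}\lesssim\varepsilon .
\]

\emph{The error in $P$.} We have $\hat QA^{-1}P=0$ and $QA\hat P=0$, so $\|\hat QP\|\le\Delta$ and $\|\hat PQ\|\le\Delta$. Since $P-\hat P=\hat QP-\hat PQ$, it follows that $\|\hat P-P\|\le2\Delta$. Thus there is an absolute constant $C_1$ such that, for all $S$,
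\[
\Bigl|\sqrt{\hat J(S)}-\sqrt{J(S)}\Bigr|\le\nm{\hat H-H}{1}+4\Delta\nm{H}{1}\le C_1\varepsilon .
\]

\emph{Thresholding.} Apply Lemma~\ref{le:frame} to the empirical distribution. If $S$ is admissible, then $J(S)=0$, so $\hat W(S)\le3\kappa C_1^2\varepsilon^2\le\theta$ once $C_0\ge3C_1^2$. If $S$ is not admissible, then $J(S)\ge\delta/(2\cdot10^4)$ by Theorem~\ref{th:compare}. The conditions on $\theta$ imply $\varepsilon^2\le\delta/C_0^2$. So, for large $C_0$, we have $\hat J(S)\ge\delta/10^5$ and $\hat W(S)\ge\delta/(3\cdot10^5\kappa)>\theta$. The algorithm therefore declares $j\preceq i$ exactly when no admissible set contains $i$ and omits $j$. This is correct by Corollary~\ref{co:order}.

For the last assertion, run the algorithm with $\theta=C_0L^4\kappa/n$ on $O(\log(1/\alpha))$ independent batches of size $n=\lceil C_0^2L^4(p+\kappa^2/\delta)\rceil$. Return the most frequent relation, and apply Hoeffding's inequality.
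\end{proof}

The proof remains valid if $\kappa$ is only an upper bound on the condition number, and the threshold $\theta=C_0L^4\kappa/n$ does not involve $\delta$.

The gap $\delta$ itself depends on $p$ through the bandwidth, and \eqref{eq:hsic} translates it into moments. Suppose that for each non-admissible $S$ there are standardized linear forms $y$ of $x_S$ and $y'$ of the residual with $|\Cov(y^k,y'^{\,l})|\ge\lambda$, for some $k+l\le d$ and $0<\lambda\le1$. Then we may take $\delta=\lambda^2(\sigma/8)^{2d}/d!$. So $O_{d,L}(\kappa^2p^d/\lambda^2)$ observations suffice, and the algorithm does not need to know $d$.

\section{Examples showing the limits}
\label{se:limits}

The first example shows that no method, whatever its running time, improves the dependence on $\delta$ and $\alpha$ in Theorem~\ref{th:sample}.

\begin{proposition}
There is an absolute constant $c>0$ such that the following holds for $0<\delta\le c$ and $0<\alpha<1/4$. Suppose that an estimator recovers $\preceq$ with probability at least $1-\alpha$ for all distributions satisfying the hypotheses of Theorem~\ref{th:sample} with $p=2$, $L=2$, $\kappa\le7$ and gap $\delta$. Then it needs $n\ge c\,\delta^{-1}\log(1/(4\alpha))$ observations.
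\end{proposition}
\begin{proof}
Let $e_1,e_2$ be independent copies of the standardized sum of a standard Gaussian and an independent Bernoulli$(1/3)$ variable. Their third moment $m_3$ is nonzero. For $b\in[0,1]$, let $x_1=e_1$ and $x_2=bx_1+e_2$. This vector is $2$-sub-Gaussian and has $\kappa\le7$.

For $b=0$ all sets are admissible. For $b>0$, only $S=\{2\}$ can fail. Its standardized variable and residual are $y=(be_1+e_2)/\sqrt{1+b^2}$ and $y'=(e_1-be_2)/\sqrt{1+b^2}$, and
\[
\Cov(y,y'^{\,2})=m_3(b+b^2)(1+b^2)^{-3/2}.
\]
By \eqref{eq:hsic}, $\HSIC_{1/8}(\{2\})\ge cb^2$ for an absolute $c>0$. Take $b^2=\delta/c$. The estimator must distinguish this law from the one with $b=0$.

Conditioning on $e_1$ and on the Bernoulli part of $e_2$ bounds the Kullback--Leibler divergence between the two laws by that of a Gaussian shift, which averages to $\frac{11}{18}b^2\le b^2$. By the Bretagnolle--Huber inequality \cite[Ch.~2]{Tsy09}, the two error probabilities of any test sum to at least $\frac12e^{-nb^2}$. Hence $2\alpha\ge\frac12e^{-n\delta/c}$.
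\end{proof}

The second example explains why we do not measure the gap by mutual information, the choice made in the experiments of \cite{KBSW10}. For an unknown $T\subseteq V$ with $|T|\ge3$, give $x\in\{\pm1\}^p$ the probabilities $2^{-p}(1+\frac12\prod_{i\in T}x_i)$. Then $\Sigma=I$, and
\[
\E e^{a\cdot x}=\Bigl(1+\tfrac12\prod_{i\in T}\tanh a_i\Bigr)\prod_{i}\cosh a_i\le e^{3|a|^2/4}.
\]
A set is admissible exactly when it does not split $T$. If $S$ splits $T$, then $x_S$ and $x_{\bar S}$ are both uniform, so their mutual information is the constant $\frac34\log\frac32+\frac14\log\frac12>0$. Finding $T$ is the problem of learning parity with noise rate $1/4$, for which no polynomial-time algorithm is known; see \cite{BKW03}. A version of Theorem~\ref{th:sample} with a mutual information gap would provide one. In this example all pairs of coordinates are independent, so it also shows that the scalar tests which suffice for independent errors \cite{OHP26} do not suffice for general groups.

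\section{Conclusions}
\label{se:conclusion}

We have shown that the sets passing the GroupLiNGAM residual test are the zero cuts of one explicit digraph. Every distribution not concentrated on a hyperplane therefore has a unique finest block partition, and the digraph describes all of its orderings. For sub-Gaussian data, minimum cuts recover this structure in polynomial time, with the optimal dependence on the independence gap and with arbitrary confounding and feedback inside groups. This answers the question on efficient search raised in \cite{KBSW10}.

Our results are theoretical, and the constants, including the one in the bandwidth, have not been optimized. The finite-sample guarantee requires light tails and more observations than variables. For sparse models with independent errors, the subset search of \cite{OHP26} can use far fewer. It remains open whether such sparse rates can be combined with minimum cuts, and whether the condition number can be removed from Theorem~\ref{th:sample}.

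\end{document}
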